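\documentclass[11pt]{article}
\usepackage[a4paper,total={6in,9in]}{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newcommand{\un}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ts}{\theta^\star}
\newcommand{\hth}{\widehat\theta}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\title{Outlier Robust Matrix Aggregation\\ in Every Unitarily Invariant Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider learning methods that compute one estimate per mini-batch and combine the estimates by a geometric median. When the estimates are matrices, in which norm should the median be taken? We show that the nuclear norm serves all unitarily invariant norms at once. If a fraction $\gamma<1/2$ of the estimates is corrupted, then in every such norm the error of the nuclear median is at most $2(1-\gamma)/(1-2\gamma)$ times the average error of the others. As the number of mini-batches grows, no rule with breakdown point $1/2$ has a better dimension-free constant. For tensors of order three, no dimension-free constant is possible. The nuclear median also survives when \emph{every} estimate is corrupted, provided that each direction is corrupted rarely. In this model the sharp thresholds are $\sqrt2-1$ for exact recovery and $1/4$ for dimension-free stability in operator norm. We give an online filter and apply the results to principal component analysis and to heavy-tailed matrix means.
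\end{abstract}

\section{Introduction}

Many learning problems have a matrix as their parameter, and its error is judged in several ways. For a subspace, the operator norm measures the worst principal angle, while the Frobenius norm accumulates all the angles. A robust method that combines mini-batch estimates of a matrix therefore faces two questions. (1) Can one output be accurate in all these norms? (2) Can it be accurate when no mini-batch is free of outliers?

The online robust learning (ORL) approach of Feng, Xu and Mannor \cite{fxm} raises both questions. Its PCA algorithm tracks the geometric median of projection matrices, treated as Euclidean vectors, and its guarantee is stated in Frobenius norm. We will see that this median can lose an entire principal direction even when the outlier fraction and all principal angles of the good estimates tend to zero.

Existing aggregation guarantees generally fix one metric in advance and require a majority of accurate estimates. This is so for medians in Banach spaces \cite{minsker15}, for distance-based selection \cite{hsu}, and for recent rules in general spaces \cite{genmed,qdm}. For distributed PCA, Singh and Vaswani \cite{singh} use the Frobenius median of projectors, and Charisopoulos and Damle \cite{chari} design a filter for the operator norm. For vectors, the coordinatewise median does more. It is robust in all $\ell_q$ norms at once \cite{narayanan}, and it tolerates contamination of individual cells \cite{alqallaf}. However, it depends on a basis, and applying it to the entries of a matrix fails in operator norm \cite{narayanan}.

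In this work we show that the median in nuclear norm is a basis-free counterpart of the coordinatewise median. The estimator itself is not new: matrix medians in several unitarily invariant norms are used in image processing \cite{welk,setzer}. The closest statistical work is that of Minsker \cite{minsker18} and Minsker and Wei \cite{mw}, who obtain operator norm bounds for smooth trace losses with a tuned scale. To our knowledge, the simultaneous guarantee and the two thresholds below have not appeared before.

Our contributions are as follows. First, we prove that the nuclear median is robust in all unitarily invariant norms, with a constant that is asymptotically optimal among all rules of breakdown point $1/2$. Second, we find its sharp thresholds when outliers corrupt directions instead of whole estimates. Finally, we obtain an online filter whose length is logarithmic in the dimension, a version of ORL's PCA aggregation that controls every principal angle, and a sub-Gaussian estimator of a matrix mean that has no scale parameter.

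\section{Preliminaries}

\subsection{Problem Set-up}

We observe estimates $\theta_1,\dots,\theta_T\in\R^{m\times n}$ of a parameter $\ts$, one from each mini-batch, and we put $D=m+n$. For a matrix $X$, let $\|X\|_q$ be the $\ell_q$ norm of its singular values. Thus $q=1,2,\infty$ give the nuclear, Frobenius and operator norms. Let $\|X\|_{(k)}$ be the sum of the $k$ largest singular values, and let $\ip XY=\tr X^\top Y$. A norm $\un\cdot$ is \emph{unitarily invariant} if $\un{UXV}=\un X$ for all orthogonal $U,V$. For vectors, $\|\cdot\|$ is the Euclidean norm. All projections are orthogonal, and $\Pi^\perp=I-\Pi$.

We use two outlier models. In the first, an unknown set $J\subseteq\{1,\dots,T\}$ with $|J|=(1-\gamma)T>T/2$ indexes the good estimates, and the other estimates are arbitrary. We write
\[
K=\frac{2|J|}{2|J|-T}=\frac{2(1-\gamma)}{1-2\gamma}.
\]
In the second model every estimate may be corrupted.

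\begin{definition}[Directional outlier fraction]\label{def:dir}
Suppose $\theta_i=\ts+E_i+Z_i$, where $E_i$ is noise and $Z_i$ is a corruption of arbitrary magnitude. Let $P_i$ and $Q_i$ project onto the column and row spaces of $Z_i$. The directional outlier fraction is
\[
\lambda=\max\Big\{\Big\|\frac1T\sum_iP_i\Big\|_\infty,\ \Big\|\frac1T\sum_iQ_i\Big\|_\infty\Big\}.
\]
\end{definition}

If only $\gamma T$ of the $Z_i$ are nonzero, then $\lambda\le\gamma$. But $\lambda$ can be as small as $1/T$ when all of them are nonzero. For example, outlying samples $x$ add terms $xx^\top$ to a mini-batch second moment matrix. Then $\lambda$ is small when the outliers of different mini-batches span nearly orthogonal subspaces. For diagonal $Z_i$, $\lambda$ is the largest fraction of corrupted values in any one coordinate.

\subsection{Geometric Median}

A \emph{median} in a given norm is any minimizer of the sum of the distances to $\theta_1,\dots,\theta_T$. Suppose the good estimates are within distance $r$ of $\ts$. Then the median is within $Kr$ of $\ts$ \emph{in the norm that defines it}, and in a Hilbert norm the factor improves to $C_\gamma=(1-\gamma)/\sqrt{1-2\gamma}$ \cite[Lemma~2.1]{minsker15}. This is the property on which ORL rests. For the usual matrix norms it answers neither of our questions.

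\begin{proposition}\label{prop:fail}
Let $1<q\le\infty$ and take medians in $\|\cdot\|_q$.
\begin{enumerate}
\item[(a)] Fix $T$ and an even $|J|<T$. For $n\ge2$ there are $n\times n$ estimates with $\|\theta_i-\ts\|_1=1$ on $J$ whose unique median has nuclear error at least $c\,n^{1-1/q}$, where $c=c(q,\gamma)>0$.
\item[(b)] With $E_i=0$ and $\lambda=1/T$, all medians can be arbitrarily far from $\ts$.
\end{enumerate}
\end{proposition}

\section{Robust Learning with the Nuclear Median}

The remaining case is $q=1$. From now on, $\hth$ denotes any \emph{nuclear median},
\[
\hth\in\operatorname*{arg\,min}_{\theta\in\R^{m\times n}}\ \sum_{i=1}^T\|\theta-\theta_i\|_1 .
\]
Call $S$ a \emph{sign} of $X$ if $\|S\|_\infty\le1$ and $\ip SX=\|X\|_1$. The signs of $X$ are the subgradients of the nuclear norm at $X$. One of them is $\sgn X=UV^\top$, where $X=U\Sigma V^\top$ is the compact singular value decomposition. Hence $\hth$ is a nuclear median if and only if
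\begin{equation}\label{eq:opt}
S_1+\dots+S_T=0\quad\text{for some signs $S_i$ of $\hth-\theta_i$}.
\end{equation}
The idea of the analysis is to read \eqref{eq:opt} as a separate tied vote along each singular direction of $\hth-\ts$. In the Frobenius median, by contrast, an estimate must divide one unit of influence among all directions.

Computing $\hth$ is a semidefinite program, and it need not be solved exactly. Suppose $X$ minimizes the objective to within $\epsilon$, and let $X'$ be a nuclear median of $\theta_1,\dots,\theta_T,X$. Comparing the enlarged objective at $X$ and $X'$ gives $\|X-X'\|_1\le\epsilon$. So inexact computation costs one extra outlier and an additive $\epsilon$.

Algorithm~\ref{alg} is the corresponding online filter. It replaces ORL's normalized residual by the sign of the residual and halves the step size after each epoch. Steps along $UV^\top$ are familiar from spectral descent \cite{carlson}.

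\begin{algorithm}[h]
\caption{Nuclear median filtering}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input}: initial point $\hth_0$, radius $R>0$, margin $\kappa=1-2\gamma>0$, epoch length $\ell$, number of epochs $k$.
\FOR{$t=1,\dots,k\ell$}
\STATE Compute $\theta_t$ from the $t$-th mini-batch.
\STATE Set $\eta_t=2^{-\lfloor(t-1)/\ell\rfloor}\cdot4R/(\kappa\ell)$.
\STATE Set $\hth_t=\hth_{t-1}-\eta_t\sgn(\hth_{t-1}-\theta_t)$.
\ENDFOR
\STATE \textbf{Output}: $\hth_{k\ell}$.
\end{algorithmic}
\end{algorithm}

\section{Performance Guarantees}

\subsection{Corrupted Mini-batches}

Our first result gives the nuclear median, in each unitarily invariant norm, the factor $K$ known for the median built for that norm.

\begin{theorem}\label{thm:main}
For every $\ts$, every $J$ with $|J|>T/2$, and every unitarily invariant norm,
\begin{equation}\label{eq:main}
\un{\hth-\ts}\le\frac K{|J|}\sum_{i\in J}\un{\theta_i-\ts}.
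\end{equation}
Moreover, for $1\le q\le\infty$,
\begin{equation}\label{eq:schatten}
\|\hth-\ts\|_q\le K^{\max\{1/q,\,1/2\}}\max_{i\in J}\|\theta_i-\ts\|_q .
\end{equation}
When $T$ and $|J|$ are even, the constant in \eqref{eq:schatten} is attained for $1\le q\le2$ and for $q=\infty$.
\end{theorem}

The set $J$ may differ from norm to norm. Since $\sqrt K\le2C_\gamma$, the bound is within a factor two of that of the Frobenius median in its own norm. For diagonal matrices and $q\le2$, \eqref{eq:schatten} recovers the bound for the coordinatewise median in \cite[Theorem~1]{narayanan}. At $q=\infty$ the coordinatewise constant is $1$, whereas $2\times2$ matrices already require $\sqrt K$.

For a single known norm, distance-based selection achieves the factor $3$ for every $\gamma<1/2$ \cite{hsu}. One might therefore hope to avoid the growth of $K$ by using another rule. This is impossible. A \emph{rule} $F$ is any map from lists of $T$ matrices of a common size to matrices of that size. Let $C_h(F)\in[0,\infty]$ be the least constant such that
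\begin{equation}\label{eq:rule}
\un{F(\theta_1,\dots,\theta_T)-\ts}\le C_h(F)\max_{i\in J}\un{\theta_i-\ts}
\end{equation}
for all sizes, all lists, all $\ts$, all $J$ with $|J|=h$, and all unitarily invariant norms.

\begin{theorem}\label{thm:lower}
Let $T/2<h\le T$.
\begin{enumerate}
\item[(a)] If $C_{h'}(F)<\infty$ for every $h'>T/2$, then $C_h(F)\ge 2h/(2h-T+2)$.
\item[(b)] If $T$ is even, then every rule has $C_h(F)\ge h/(2h-T)=K/2$.
\item[(c)] Let $T\ge3$. Suppose a rule on $\R^n\otimes\R^n\otimes\R^n$ satisfies \eqref{eq:rule} with constant $C$ for $h=T-1$ and all norms invariant under $O(n)^3$. Then $C\ge c\sqrt n/T^2$ for an absolute constant $c>0$.
\end{enumerate}
\end{theorem}

The hypothesis of (a) is what we mean by breakdown point $1/2$. For fixed $\gamma$, the bound in (a) tends to $K$ as $T\to\infty$. Part (c) shows that Theorem~\ref{thm:main} has no analogue for tensors of order three, even with one outlier.

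\subsection{Corrupted Directions}

For diagonal matrices, the coordinatewise median tolerates every $\lambda<1/2$. For general matrices this single threshold splits into two.

\begin{theorem}\label{thm:dir}
In the model of Definition~\ref{def:dir}, the following hold.
\begin{enumerate}
\item[(a)] If $\lambda<\sqrt2-1$, then
\[
\|\hth-\ts\|_1\le\frac2{1-(1+\sqrt2)\lambda}\cdot\frac1T\sum_i\|E_i\|_1 .
\]
In particular, $\hth=\ts$ when there is no noise.
\item[(b)] If $\lambda<1/4$, then
\[
\|\hth-\ts\|_\infty\le\frac{\sqrt2}{1-2\sqrt\lambda}\,\max_i\|E_i\|_\infty .
\]
\item[(c)] For every $\lambda_0>\sqrt2-1$ there are noiseless instances, of a fixed size and with $\lambda\le\lambda_0$, in which all nuclear medians are arbitrarily far from $\ts$.
\item[(d)] For every $\lambda_0>1/4$ and $\epsilon>0$ there is an instance with $\lambda\le\lambda_0$ and $\max_i\|E_i\|_\infty\le\epsilon$ whose unique nuclear median has $\|\hth-\ts\|_\infty=1$.
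\end{enumerate}
\end{theorem}

Between the two thresholds, the operator norm error is bounded in each dimension by (a), but by (d) it is not bounded uniformly in the dimension.

\subsection{Online Filtering}

The filter retains the operator norm guarantee up to a factor $\sqrt2$, without knowing the accuracy $r$ of the good estimates.

\begin{theorem}\label{thm:online}
Suppose $\|\hth_0-\ts\|_\infty\le R$. Suppose also that, for each $t$ and conditionally on the past, $\|\theta_t-\ts\|_\infty\le r$ with probability at least $1-\gamma$. If $\ell\ge32\kappa^{-2}\log\big(33Dk/(\kappa^2\delta)\big)$, then with probability at least $1-\delta$ the output of Algorithm~\ref{alg} satisfies
\[
\|\hth_{k\ell}-\ts\|_\infty\le\sqrt{2K}\,r+2^{-k}R .
\]
\end{theorem}

Here the bad estimates may take adversarial values, but the hypothesis excludes an adversarial choice of their arrival times. The dimension enters only through $\log D$. In comparison, a subgradient step for the operator norm median typically has rank one, so it changes the error in only one direction per mini-batch.

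\section{Application Examples}

\subsection{Robust PCA}

Let $\ts,\theta_1,\dots,\theta_T$ be projections of rank $d$ in $\R^p$, as in \cite{fxm}. By convexity, the symmetric part of a nuclear median is again a nuclear median, so we take $\hth$ symmetric. Let $\widehat P$ project onto its $d$ leading eigenvectors. Recall that the operator distance between two such projections is the sine of the largest principal angle.

\begin{theorem}\label{thm:pca}
\begin{enumerate}
\item[(a)] The bounds of Theorem~\ref{thm:main} and Theorem~\ref{thm:dir}(a,b) hold for $\widehat P$ with an extra factor $2$. In particular, $\|\widehat P-\ts\|_\infty\le2\sqrt K\max_{i\in J}\|\theta_i-\ts\|_\infty$.
\item[(b)] Let $p=2d$ and $r=(d-1)^{-1/4}$. Suppose $|J|$ is even and $\gamma\ge\sqrt2\,r$. There are projections with $\|\theta_i-\ts\|_\infty=r$ on $J$ whose unique Frobenius median is a projection of rank $d$ at operator distance $1$ from $\ts$.
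\end{enumerate}
\end{theorem}

On the instance in (b) with $\gamma=O(d^{-1/4})$, the median targeted by ORL has a principal angle of $90$ degrees. With the nuclear median, every principal angle is $O(d^{-1/4})$.

\subsection{Heavy-tailed Matrix Means}

Let $Y_1,\dots,Y_N$ be independent copies of a random matrix $Y$ with mean $\ts$, and assume only that
\[
\sigma^2=\max\big\{\|\E(Y-\ts)(Y-\ts)^\top\|_\infty,\ \|\E(Y-\ts)^\top(Y-\ts)\|_\infty\big\}<\infty .
\]
Covariance estimation for a centered vector $x$ is the case $Y=xx^\top$. Let $N=Tb$, and let $\theta_i$ be the mean of the $i$-th mini-batch of size $b$.

\begin{theorem}\label{thm:mom}
With probability at least $1-De^{-T/8}$, even after any $T/32$ or fewer of the $\theta_i$ are replaced arbitrarily,
\[
\|\hth-\ts\|_\infty\le57\,\sigma\sqrt{T/N}.
\]
\end{theorem}

With $n_1$ corrupted samples, choosing $T$ of order $\log(D/\delta)+n_1$ gives error $O\big(\sigma\sqrt{(\log(D/\delta)+n_1)/N}\big)$ with probability $1-\delta$. For $n_1=0$ this is the type of rate obtained in \cite{minsker18,mw}. Those estimators set a truncation level from the variance, or by Lepski's method over a prior range for it. The nuclear median needs no information about $\sigma$.

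The usual majority argument cannot give Theorem~\ref{thm:mom}. Take $Y=\pm\sqrt n\,e_je_j^\top$ with a uniform sign and a uniform index $j\le n$. Then $\sigma=1$, yet for odd $b$ \emph{every} mini-batch mean has operator error at least $\sqrt n/b$.

\section{Proofs}

\subsection{Technical Lemmas}

We pass to symmetric matrices through the dilation $\widetilde X=\left(\begin{smallmatrix}0&X\\X^\top&0\end{smallmatrix}\right)$. Its nonzero eigenvalues are plus and minus the nonzero singular values of $X$. Hence $\|\widetilde X\|_{(2k)}=2\|X\|_{(k)}$ and $\|\widetilde X\|_q=2^{1/q}\|X\|_q$, and the largest eigenvalue of $\widetilde X$ is $\|X\|_\infty$. If $S$ is a sign of $X$, then $\widetilde S$ is a sign of $\widetilde X$.

Let $S$ be a symmetric sign of a symmetric matrix $B$. Expanding $\ip SB=\|B\|_1$ in an eigenbasis of $B$ shows that $S$ acts as $+1$ on the positive eigenspaces and as $-1$ on the negative ones. In particular, $SB=BS=|B|$.

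The first lemma bounds how strongly an estimate with error $A$ can vote for enlarging an error $M$.

\begin{lemma}\label{lem:vote}
Let $M,A$ be symmetric and let $S$ be a symmetric sign of $B=M-A$. Let $\mu_j$ be the nonzero eigenvalues of $M$, in order of decreasing modulus, with orthonormal eigenvectors $v_j$. Put
\[
\varepsilon_j=\sgn\mu_j,\qquad \omega_j=\tfrac12\big(1-\varepsilon_j\ip{v_j}{Sv_j}\big)\in[0,1].
\]
Then:
\begin{enumerate}
\item[(a)] $\sum_{j\le k}\omega_j|\mu_j|\le\|A\|_{(k)}$ for every $k$;
\item[(b)] $\sum_j\omega_j|\mu_j|^q\le\|A\|_q^q$ for $1\le q\le2$;
\item[(c)] $\omega_j\mu_j^2\le\|Av_j\|^2$;
\item[(d)] if $\mu_j=\|M\|_\infty$, then $\sqrt{\omega_j}\le\sqrt2\,\|\Pi v_j\|+\|A\Pi^\perp v_j\|/\mu_j$ for every projection $\Pi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $w_j=\frac12(\varepsilon_jv_j-Sv_j)$. Since $\|Sv_j\|\le1$, we have $\|w_j\|^2\le\omega_j$. Also
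\begin{equation}\label{eq:key}
\ip{Av_j}{w_j}=\omega_j|\mu_j|+\tfrac12\ip{v_j}{(|B|-\varepsilon_jB)v_j}\ge\omega_j|\mu_j| .
\end{equation}
The Cauchy--Schwarz inequality now gives (c).

The matrix $W_k=\sum_{j\le k}w_jv_j^\top$ is half the difference of two contractions. So it is a contraction of rank at most $k$, and $\ip A{W_k}\le\|A\|_{(k)}$. Summing \eqref{eq:key} gives (a), and also (b) for $q=1$.

For $1<q\le2$, let $q'=q/(q-1)\ge2$, $\Omega=\sum_j\omega_j|\mu_j|^q$ and $Y=\sum_j|\mu_j|^{q-1}w_jv_j^\top$. Every unit vector $u$ has $\sum_j\ip u{w_j}^2\le1$, because the $W_k$ are contractions. By Jensen's inequality,
\[
\ip u{YY^\top u}^{q'/2}=\Big(\sum_j|\mu_j|^{2q-2}\ip u{w_j}^2\Big)^{q'/2}\le\sum_j|\mu_j|^q\ip u{w_j}^2 .
\]
Summing over an eigenbasis of $YY^\top$ gives $\|Y\|_{q'}^{q'}\le\Omega$. By \eqref{eq:key} and H\"older's inequality, $\Omega\le\ip AY\le\|A\|_q\,\Omega^{1/q'}$. This proves (b).

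For (d), rescale so that $\mu_j=\|M\|_\infty=1$ and write $v=v_j$. Let $\Gamma$ be the spectral projection of $B$ for $(-\infty,0]$ and put $x=\Gamma v$. Since $S\succeq I-2\Gamma$, we have $\omega_j\le\|x\|^2$. Choose $y$ in the range of $\Gamma$ with $(I-B)y=x$. As $\ip y{By}\le0$, we have $\|y\|^2+\|By\|^2\le\|x\|^2$. Hence $\|y\|\le\|x\|$ and $\|Ay\|\le\|y\|+\|By\|\le\sqrt2\|x\|$. Finally, $(I-M)v=0$, so
\[
\|x\|^2=\ip v{(I-M+A)y}=\ip{\Pi v}{Ay}+\ip{A\Pi^\perp v}y\le\big(\sqrt2\|\Pi v\|+\|A\Pi^\perp v\|\big)\|x\| .\qedhere
\]
\end{proof}

The second lemma is the source of the constant $\sqrt2-1$. It starts with the pinching step customary in nuclear norm recovery and then uses both Fuchs--van de Graaf inequalities \cite{fvdg}.

\begin{lemma}\label{lem:pinch}
If $H,Z$ are symmetric and $\Pi$ is a projection with $Z=\Pi Z\Pi$, then
\[
\|H-Z\|_1-\|Z\|_1\ge\|H\|_1-(1+\sqrt2)\tr(|H|\Pi).
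\]
\end{lemma}

\begin{proof}
We first recall those inequalities in unnormalized form. For square $X,Y$, put $t=\|X\|_2^2+\|Y\|_2^2$ and $f=\|X^\top Y\|_1$. Then
\begin{equation}\label{eq:fvdg}
t-2f\le\|XX^\top-YY^\top\|_1\le\sqrt{t^2-4f^2}.
\end{equation}
Indeed, no term changes when $X$ or $Y$ is multiplied on the right by an orthogonal matrix. For the lower bound we may thus assume $X,Y\succeq0$ and use the Powers--St{\o}rmer inequality $\|X-Y\|_2^2\le\|X^2-Y^2\|_1$ \cite{ps}. For the upper bound we may assume $\ip XY=f$. The matrix $XX^\top-YY^\top$ is the symmetric part of $(X+Y)(X-Y)^\top$, so its nuclear norm is at most $\|X+Y\|_2\|X-Y\|_2=\sqrt{t^2-4f^2}$.

Deleting off-diagonal blocks does not increase the nuclear norm. Together with the triangle inequality, this gives
\[
\|H-Z\|_1-\|Z\|_1\ge\|\Pi^\perp H\Pi^\perp\|_1-\|\Pi H\Pi\|_1 .
\]
Write $H=X^2-Y^2$ with $X,Y\succeq0$ and $XY=0$. Put $t=\tr(|H|\Pi)$ and $f=\|X\Pi Y\|_1$. Because $XY=0$, we also have $f=\|X\Pi^\perp Y\|_1$. Apply \eqref{eq:fvdg} to the pairs $(\Pi^\perp X,\Pi^\perp Y)$ and $(\Pi X,\Pi Y)$. The right side above is then at least
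\[
\|H\|_1-t-2f-\sqrt{t^2-4f^2}\ge\|H\|_1-(1+\sqrt2)\,t .\qedhere
\]
\end{proof}

The last lemma is immediate from the subgradient inequality.

\begin{lemma}\label{lem:capture}
Fix any norm and suppose $\theta_i=Q$ for all $i\notin J$. Suppose some subgradients of the norm at the points $Q-\theta_i$, $i\in J$, have an average of dual norm less than $\gamma/(1-\gamma)$. Then $Q$ is the unique median.
\end{lemma}

\subsection{Proofs of Main Results}

Unless stated otherwise, $M$ is the dilation of $\hth-\ts$ and $A_i$ is the dilation of $\theta_i-\ts$. Let $\omega_{ij}$ be the numbers of Lemma~\ref{lem:vote} for $M$, $A_i$ and the dilation of the sign $S_i$ in \eqref{eq:opt}. Then
\begin{equation}\label{eq:tie}
\sum_{i=1}^T\omega_{ij}=\frac T2\qquad\text{for every }j.
\end{equation}

\subsubsection{Proof of Theorem~\ref{thm:main}}

Since $\omega_{ij}\le1$, \eqref{eq:tie} gives $\sum_{i\in J}\omega_{ij}\ge|J|-T/2=|J|/K$. Sum Lemma~\ref{lem:vote}(a) over $J$ and undo the dilation:
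\[
\|\hth-\ts\|_{(k)}\le\frac K{|J|}\sum_{i\in J}\|\theta_i-\ts\|_{(k)}=\Big\|\frac K{|J|}\sum_{i\in J}\Sigma_i\Big\|_{(k)} .
\]
Here $\Sigma_i$ is the diagonal $m\times n$ matrix of the singular values of $\theta_i-\ts$, in decreasing order. By Fan's dominance theorem \cite{bhatia}, an inequality between two matrices that holds in all the norms $\|\cdot\|_{(k)}$ holds in every unitarily invariant norm. The triangle inequality then gives \eqref{eq:main}.

For $q\le2$, summing Lemma~\ref{lem:vote}(b) over $J$ gives \eqref{eq:schatten}. Summing (c) gives $\mu_j^2\le K|J|^{-1}\sum_{i\in J}\|A_iv_j\|^2$, which settles $q=\infty$. For $2<q<\infty$, Jensen's inequality turns this into
\[
|\mu_j|^q\le\frac{K^{q/2}}{|J|}\sum_{i\in J}\ip{v_j}{|A_i|^qv_j},
\]
and we sum over $j$.

For sharpness let $\ts=0$. When $q\le2$, use diagonal matrices indexed by the subsets $U\subseteq J$ of size $|J|-T/2$. Let the $U$-entry of $\theta_i$ be $1$ if $i\in U$ or $i\notin J$, and $0$ otherwise. Each position has $T/2$ ones, so $I$ satisfies \eqref{eq:opt}. For $i\in J$ we have $\|I\|_q^q=K\|\theta_i\|_q^q$.

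When $q=\infty$, put $v=(1,0)^\top$ and $w_\pm=(\sqrt{1-1/K},\pm\sqrt{1/K})^\top$. Let the good estimates be $vv^\top-w_\pm w_\pm^\top$, half with each sign. They have operator norm $1/\sqrt K$. Let the other estimates be $vv^\top$. The matrices $2w_\pm w_\pm^\top-I$ are signs of $w_\pm w_\pm^\top$, and their sum over $J$ is $(T-|J|)\diag(1,-1)$. Every contraction is a sign of $0$, so the other estimates can cancel this sum. Thus $vv^\top$ is a nuclear median. \qed

\subsubsection{Proof of Theorem~\ref{thm:lower}}

For (a) and (b), number the subsets of $\{1,\dots,T\}$ by $j=1,\dots,2^T$, and use a subset and its number interchangeably as an index. For an integer $L\ge2$ and $x\in[-1,1]^{2^T}$, define
\[
X(x)=\bigoplus_jx_jL^{-j}I_{L^{2j}},\qquad\phi_j(Y)=L^{-j}\|Y\|_{(L^{2j})} .
\]
Each $\phi_j$ is a unitarily invariant norm. With $\eta=2/(L-1)$, the triangle inequality gives
\[
\phi_j(X(x))\le|x_j|+\sum_{l\ne j}L^{-|l-j|}\le|x_j|+\eta .
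\]
Let $\theta_i=X(x^i)$, where $x^i_U=1$ if $i\in U$ and $x^i_U=0$ otherwise. Write $F$ for the output of the rule, and let $f_j$ be $L^{-j}$ times the trace of its $j$-th diagonal block. Then $\phi_j(F-X(x))\ge|f_j-x_j|$.

Take $|J|=h$ and $s<h$. Apply \eqref{eq:rule} with $\ts=X(1,\dots,1)$ and with the average of the norms $\phi_U$ over $U\subseteq J$, $|U|=s$. Each $i\in J$ lies outside a fraction $(h-s)/h$ of these sets. Therefore
\begin{equation}\label{eq:avg}
\binom hs^{-1}\sum_{U\subseteq J,\,|U|=s}|f_U-1|\le C_h(F)\Big(\frac{h-s}h+\eta\Big).
\end{equation}

(a) Let $s=\lceil T/2\rceil-1$. If $|U|=s$, its complement is a strict majority. Applying \eqref{eq:rule} to this complement, with $\ts=0$ and the norm $\phi_U$, gives $|f_U|\le C_{T-s}(F)\eta$. Letting $L\to\infty$ in \eqref{eq:avg} yields $C_h(F)\ge h/(h-s)\ge2h/(2h-T+2)$.

(b) Let $s=T/2$. Using $\ts=0$ and the norms $\phi_{U^c}$ gives \eqref{eq:avg} with $|f_{U^c}|$ in place of $|f_U-1|$. Average both inequalities over $J$ and add them. Since $|f_U-1|+|f_U|\ge1$, we get $1\le2C_h(F)(1/K+\eta)$. Let $L\to\infty$.

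(c) Let the $\theta_i$ be independent standard Gaussian tensors, with average $\bar\theta$. Put $z_i=\theta_i-\bar\theta$. The average of the tensors other than $\theta_i$ is $\bar\theta_i=\bar\theta-z_i/(T-1)$. The function $\psi_i(X)=\max_{g\in O(n)^3}\ip X{gz_i}$ is an invariant seminorm. The assumed guarantee extends to it by adding a vanishing multiple of the Euclidean norm. Since $\sum_iz_i=0$,
\[
\frac1{T-1}\sum_i\|z_i\|^2=\sum_i\ip{F-\bar\theta_i}{z_i}\le C\sum_i\sum_{l\ne i}\psi_i(\theta_l-\bar\theta_i).
\]
The left side has mean $n^3$. For $l\ne i$, the tensor $\theta_l-\bar\theta_i$ is uncorrelated with $z_i$, hence independent of it, and has i.i.d.\ centered Gaussian entries of variance at most $1$. The orbit of $z_i$ is covered by $(c_1/\epsilon)^{3n^2}$ balls of radius $\epsilon\|z_i\|$, as one sees from an $(\epsilon/3)$-net of $O(n)$ in operator norm. Dudley's inequality \cite{vershynin} therefore gives
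\[
\E\,\psi_i(\theta_l-\bar\theta_i)\le c_2\,\E\|z_i\|\int_0^2\sqrt{3n^2\log(c_1/\epsilon)}\,d\epsilon\le c_3n^{5/2},
\]
with absolute constants $c_1,c_2,c_3$. Hence $n^3\le c_3CT^2n^{5/2}$. \qed

\subsubsection{Proof of Theorem~\ref{thm:dir}}

Put $\Pi_i=P_i\oplus Q_i$. Then $\widetilde Z_i=\Pi_i\widetilde Z_i\Pi_i$ and $\sum_i\Pi_i\preceq\lambda TI$.

(a) By the optimality of $\hth$, the triangle inequality and Lemma~\ref{lem:pinch},
\begin{align*}
0\ge\sum_i\big(\|M-A_i\|_1-\|A_i\|_1\big)&\ge\sum_i\big(\|M-\widetilde Z_i\|_1-\|\widetilde Z_i\|_1-2\|\widetilde E_i\|_1\big)\\
&\ge T\big(1-(1+\sqrt2)\lambda\big)\|M\|_1-2\sum_i\|\widetilde E_i\|_1 .
\end{align*}

(b) Assume $M\ne0$ and choose $j$ with $\mu_j=\|M\|_\infty$. We have $A_i\Pi_i^\perp=\widetilde E_i\Pi_i^\perp$. By \eqref{eq:tie}, Lemma~\ref{lem:vote}(d) and Minkowski's inequality,
\[
\frac1{\sqrt2}=\Big(\frac1T\sum_i\omega_{ij}\Big)^{1/2}\le\sqrt{2\lambda}+\frac{\max_i\|E_i\|_\infty}{\mu_j}.
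\]
Rearranging proves (b).

\emph{A construction for (c) and (d).} Let $\ts=0$. Fix $0<\tau<\rho<1$, an integer $L\ge1$, and positive rationals $x,\nu$ with $x(1+\nu)\le1$. Divide the coordinates into levels $j=0,\dots,L$ of sizes $n_j=n_0\nu^{-j}$. Choose $n_0$ so that all $n_j$ and $xn_j$ are integers. Let $H$ be diagonal, with entries $(-\rho)^j$ on level $j$.

For each $j<L$, form $xn_j$ pairs $(e,e')$ of basis vectors, with $e$ on level $j$ and $e'$ on level $j+1$. All pairs can be chosen disjoint, because $x(1+\nu)\le1$. For each pair put $u=(e+\sqrt\tau e')/\sqrt{1+\tau}$. In the plane of the pair, the quadratic form of $\diag(1,-\rho)$ takes the value $\tau-\rho<0$ at $\sqrt\tau e-e'$, a vector perpendicular to $u$. We may therefore fix $t$ so large that $\diag(1,-\rho)-tuu^\top$ is negative definite.

Let $Z$ be the sum of $(-\rho)^j\,tuu^\top$ over all pairs. Then $H-Z$ is definite on the plane of each pair, which has two consequences.
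\begin{enumerate}
\item[(i)] The matrix $\sgn(H-Z)$ is obtained from $\sgn H$ by reversing the diagonal entry at the first member $e$ of each pair.
\item[(ii)] On the plane of a pair, $H-Z$, $Z$ and $H$ have nuclear norms $\rho^j(t-1+\rho)$, $\rho^jt$ and $\rho^j(1+\rho)$. Hence
\[
\|H-Z\|_1-\|Z\|_1=\sum_{j\le L}n_j\rho^j-2x\sum_{j<L}n_j\rho^j .
\]
\end{enumerate}
Let $G$ be the group of signed permutation matrices that preserve the levels. Index the estimates by $g\in G$ and put $Z_g=gZg^\top$. Conjugation by $G$ fixes $H$. Averaging the conjugates of a matrix deletes its off-diagonal entries and averages its diagonal over each level. Applied to the projection $\sum uu^\top$, this gives
\begin{equation}\label{eq:load}
\lambda\le x\,\frac{1+\nu\tau}{1+\tau}.
\end{equation}

(c) Take $\theta_g=Z_g$ and $\nu=\rho$. As $x\downarrow1/2$, $\tau\uparrow\rho$ and $\rho\to\sqrt2-1$, the bound \eqref{eq:load} tends to $\sqrt2-1$. Fix admissible parameters with $x>1/2$ and $\lambda\le\lambda_0$. By (ii),
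\[
\|H-Z_g\|_1-\|Z_g\|_1=n_0(L+1-2xL)\qquad\text{for every }g .
\]
This is negative for large $L$. So $0$ lies outside the closed set of nuclear medians. Multiplying all $Z_g$ by a large constant leaves $\lambda$ unchanged and moves this set arbitrarily far from $0$.

(d) Take $x=1/2$. Choose $\nu$ small and $\tau<\rho$ close to $1$, so that the bound \eqref{eq:load} is less than $\lambda_0$. Select $n_L/2$ unpaired coordinates on level $L$. Let $E$ equal $2H$ on these coordinates and $0$ elsewhere, and put $\theta_g=g(E+Z)g^\top$. By (i), $\sgn(H-E-Z)$ is diagonal and has trace zero on every level. Its conjugates thus sum to zero, and $H$ is a nuclear median by \eqref{eq:opt}.

Append one more estimate, equal to $H$ and counted as pure corruption. This makes $H$ the unique median and raises $\lambda$ by at most $1/|G|$. We have $\|H\|_\infty=1$ and $\|E\|_\infty=2\rho^L$, so a large $L$ completes the proof. \qed

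\subsubsection{Proof of Theorem~\ref{thm:online}}

We use the trace exponential method of Ahlswede and Winter \cite{aw}. Put $\rho=\sqrt{2K}\,r$, and let $M_t$ be the dilation of $\hth_t-\ts$. Consider an epoch that starts with $\|M_0\|_\infty\le\rho+R'$ and has step size $\eta=4R'/(\kappa\ell)$. Let
\[
a=\frac\kappa{4\eta}=\frac{\kappa^2\ell}{16R'},\qquad\Phi_t=\tr\exp\big(a(M_t-\rho I)\big).
\]
Write $M_t=M_{t-1}-\eta S_t$, and let $(\mu_j,v_j)$ range over an eigenbasis of $M_{t-1}$. We use the Golden--Thompson inequality $\tr e^{X+Y}\le\tr(e^Xe^Y)$ for symmetric $X,Y$ \cite{bhatia}, and $e^z\le1+z+z^2$ for $|z|\le1$. They give
\[
\Phi_t\le\sum_je^{a(\mu_j-\rho)}\Big(1-\frac\kappa4\ip{v_j}{S_tv_j}+\frac{\kappa^2}{16}\Big).
\]
The terms with $\mu_j\le\rho$ contribute at most $2D$. If $\mu_j>\rho$ and $\theta_t$ is good, Lemma~\ref{lem:vote}(c) gives $\omega_j\le1/(2K)$. So, conditionally on the past,
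\[
\E\ip{v_j}{S_tv_j}\ge1-2\Big(\gamma+\frac{1-\gamma}{2K}\Big)=\frac\kappa2\qquad\text{when }\mu_j>\rho .
\]
Therefore $\E\Phi_t\le(1-\kappa^2/16)\E\Phi_{t-1}+2D$. Since $\Phi_0\le De^{\kappa^2\ell/16}$, we get $\E\Phi_\ell\le33D/\kappa^2$. By Markov's inequality,
\[
\mathbb P\big(\|M_\ell\|_\infty>\rho+R'/2\big)\le33D\kappa^{-2}e^{-\kappa^2\ell/32}\le\delta/k .
\]
Apply this conditionally to the successive epochs, with $R'=R,R/2,\dots$, and take a union bound. \qed

\subsubsection{Proof of Proposition~\ref{prop:fail}}

Let $\ts=0$. For (a), let the good estimates be $\pm e_1e_1^\top$, half with each sign. Let the others be $Q=\epsilon(n-1)^{-1/q}(I-e_1e_1^\top)$ with $0<\epsilon<1$. For finite $q$, the gradients of $\|\cdot\|_q$ at $Q\mp e_1e_1^\top$ average to $Q^{q-1}/(1+\epsilon^q)^{1-1/q}$, which has dual norm at most $\epsilon^{q-1}$. For $q=\infty$ they average to $0$. By Lemma~\ref{lem:capture}, $Q$ is the unique median for a small $\epsilon=\epsilon(q,\gamma)$. Its nuclear norm is $\epsilon(n-1)^{1-1/q}$.

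For (b), let $n=T$ and $Z_i=e_ie_i^\top$. The function $s\mapsto\|sI-Z_i\|_q$ has right derivative $-1$ at $0$, so $0$ is not a median. Now rescale the $Z_i$. \qed

\subsection{Proofs of Application Examples}

\subsubsection{Proof of Theorem~\ref{thm:pca}}

(a) For symmetric $X$, let $\Lambda(X)$ be the diagonal matrix of its eigenvalues in decreasing order. Lidskii's theorem gives $\un{\Lambda(X)-\Lambda(Y)}\le\un{X-Y}$ \cite{bhatia}. Hence
\[
\un{\hth-\widehat P}=\un{\Lambda(\hth)-\Lambda(\ts)}\le\un{\hth-\ts},
\]
and so $\un{\widehat P-\ts}\le2\un{\hth-\ts}$.

(b) Split $\R^{2d}$ into $d$ coordinate planes, and let $\ts$ project onto the first axis of each. Let $\theta_\pm$ agree with $\ts$ in the first plane and project onto $(\sqrt{1-r^2},\pm r)^\top$ in the others. Let $Q$ project onto the second axis in the first plane and agree with $\ts$ in the others. Take half of the good estimates equal to each of $\theta_\pm$, and all other estimates equal to $Q$. The average of the two matrices $(Q-\theta_\pm)/\|Q-\theta_\pm\|_2$ has squared Frobenius norm
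\[
\frac{2+2(d-1)r^4}{2+2(d-1)r^2}=\frac2{1+r^{-2}}<2r^2\le\gamma^2 .
\]
By Lemma~\ref{lem:capture}, $Q$ is the unique Frobenius median, and $\|Q-\ts\|_\infty=1$. \qed

\subsubsection{Proof of Theorem~\ref{thm:mom}}

If $\sigma=0$, the claim follows from Theorem~\ref{thm:main}. Otherwise put $r=8\sigma/\sqrt b$. Before any replacement, split the singular value decomposition of $\theta_i-\ts$ as $E_i+Z_i$, where $Z_i$ contains the singular values above $r$. Then $\Pi_i=P_i\oplus Q_i\preceq A_i^2/r^2$. Since $\E A_i^2\preceq(\sigma^2/b)I$, we have $\E\Pi_i\preceq I/64$.

For independent $D\times D$ matrices with $0\preceq\Pi_i\preceq I$ and $\sum_i\E\Pi_i\preceq\mu I$, the matrix Chernoff bound \cite[Theorem~1.1]{tropp} gives
\[
\mathbb P\Big(\Big\|\sum_i\Pi_i\Big\|_\infty\ge t\Big)\le D(e\mu/t)^t\qquad(t\ge\mu).
\]
Take $\mu=T/64$ and $t=T/8$. Then $\|\sum_i\Pi_i\|_\infty\le T/8$, except with probability at most $D(e/8)^{T/8}\le De^{-T/8}$.

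For a replaced estimate, put its entire error into $Z_i$. Now $\lambda\le1/8+1/32<0.16$ and $\max_i\|E_i\|_\infty\le r$. Theorem~\ref{thm:dir}(b) bounds the error by $5\sqrt2\,r\le57\sigma/\sqrt b$. \qed

\section{Conclusions}

Taking the median of matrix estimates in nuclear norm gives one output that is robust in every unitarily invariant norm, with an asymptotically optimal constant. The same output tolerates corruption of every mini-batch, up to a directional outlier fraction of $\sqrt2-1$ for exact recovery and $1/4$ for dimension-free stability in operator norm. We have not determined the corresponding thresholds for $\|\cdot\|_q$ with $1<q<\infty$, or the best constant in \eqref{eq:schatten} for $2<q<\infty$.

\begin{thebibliography}{99}\small
\bibitem{aw} R. Ahlswede and A. Winter. Strong converse for identification via quantum channels. \emph{IEEE Trans. Inform. Theory}, 2002.
\bibitem{alqallaf} F. Alqallaf, S. Van Aelst, V. Yohai and R. Zamar. Propagation of outliers in multivariate data. \emph{Ann. Statist.}, 2009.
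\bibitem{bhatia} R. Bhatia. \emph{Matrix Analysis}. Springer, 1997.
\bibitem{carlson} D. Carlson, V. Cevher and L. Carin. Stochastic spectral descent for restricted Boltzmann machines. \emph{AISTATS}, 2015.
\bibitem{chari} V. Charisopoulos and A. Damle. Communication-efficient distributed eigenspace estimation with arbitrary node failures. \emph{NeurIPS}, 2022.
\bibitem{fxm} J. Feng, H. Xu and S. Mannor. Outlier robust online learning. arXiv:1701.00251, 2017.
\bibitem{fvdg} C. Fuchs and J. van de Graaf. Cryptographic distinguishability measures for quantum-mechanical states. \emph{IEEE Trans. Inform. Theory}, 1999.
\bibitem{hsu} D. Hsu and S. Sabato. Loss minimization and parameter estimation with heavy tails. \emph{JMLR}, 2016.
\bibitem{minsker15} S. Minsker. Geometric median and robust estimation in Banach spaces. \emph{Bernoulli}, 2015.
\bibitem{minsker18} S. Minsker. Sub-Gaussian estimators of the mean of a random matrix with heavy-tailed entries. \emph{Ann. Statist.}, 2018.
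\bibitem{mw} S. Minsker and X. Wei. Robust modifications of U-statistics and applications to covariance estimation problems. \emph{Bernoulli}, 2020.
\bibitem{narayanan} S. Narayanan. Deterministic $O(1)$-approximation algorithms to 1-center clustering with outliers. arXiv:1806.07356, 2018.
\bibitem{ps} R. Powers and E. St{\o}rmer. Free states of the canonical anticommutation relations. \emph{Comm. Math. Phys.}, 1970.
\bibitem{setzer} S. Setzer, G. Steidl and T. Teuber. On vector and matrix median computation. \emph{J. Comput. Appl. Math.}, 2012.
\bibitem{singh} A. P. Singh and N. Vaswani. Byzantine-resilient federated PCA and low-rank column-wise sensing. \emph{IEEE Trans. Inform. Theory}, 2024.
\bibitem{tropp} J. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 2012.
\bibitem{vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
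\bibitem{welk} M. Welk, J. Weickert, F. Becker, C. Schn\"orr, C. Feddern and B. Burgeth. Median and related local filters for tensor-valued images. \emph{Signal Processing}, 2007.
\bibitem{genmed} Robustness of generalized median computation for consensus learning in arbitrary spaces. arXiv:2503.05215, 2025.
\bibitem{qdm} Robust aggregation in arbitrary spaces via quantile distance minimization. arXiv:2612.10318, 2026.
\end{thebibliography}

\end{document}
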